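# Waiting Times, Learning, and Popularity: A Short Proof of the Effect of Popularity on Limiting Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who seldom returns to alternatives she rates poorly keeps her low estimates longer than her high ones. Le Mens, Denrell, Kovács, and Karaman (2019) gave one condition under which popularity weakly raises the long-run mean estimate of such a learner, and another under which it weakly lowers it. In this paper, we give a short, self-contained proof of their theorem. One cancellation yields the long-run distribution, and one fraction, factored in two ways, yields both conclusions. We work in their model, with weighted-average updating and a Luce choice rule that increases in estimates and popularity. We assume that the estimates converge in distribution to a limit with finite mean, and that the updating weights have an infinite sum. An appendix shows that no recurrence condition is then needed. An example shows that the condition on the weights cannot simply be dropped.

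*Keywords:* Information sampling; Learning; Hot stove effect; Popularity; Stationary distribution

## 1. Introduction

When does making an alternative easier to come by improve what people think of it? Research on learning from experience approaches this question through the hot stove effect (Denrell & March, 2001). A learner goes back quickly to what she likes and slowly to what she dislikes, so her unfavorable estimates outlive her favorable ones. Popularity shortens these delays, and can raise evaluations for that reason (Denrell & Le Mens, 2007, 2017). Le Mens et al. (2019) showed that it can also lower them. Their Theorem 1 gives a sufficient condition for each direction.

Their proof and its regularity conditions appear in an online supplement. The article's notes and references indicate that it rests on positive recurrence of Markov chains (Meyn & Tweedie, 2009) and on the theory of monotone likelihood ratios (Karlin & Rubin, 1956). We have not seen the supplement, so our comparison is with these ingredients and not with its text. We know of no other proof.

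In this paper, we prove the theorem without calling on either theory. The argument has two short steps, uses no densities, and treats both directions at once. These steps are the entire proof when the updating weight is constant and the limit is the chain's only stationary distribution, as under positive recurrence. A separate lemma removes that hypothesis and allows the weights to vary. What remains to be assumed is that the limit in the theorem exists with finite mean and that the weights have an infinite sum.

Several ideas come from earlier work. Long-run distributions obtained by dividing an "always sampled" distribution by a sampling propensity go back to Denrell (2005) and Denrell and Le Mens (2007). We claim no novelty for the one in Step 1, which presumably also underlies the original proof. The last line of Step 2 is Chebyshev's covariance inequality, the elementary core of likelihood ratio comparisons. Denrell (2024) signs a related two-period bias by a covariance. The lemma establishes what queueing theory calls partial balance (Kelly, 1979). Its proof was suggested by the exponential clocks of Athreya and Karlin (1968) and by the Choquet–Deny principle that stationarity under commuting moves forces invariance under each move (see Jaworski & Neufang, 2006). None of these results is used as a step in the proof.

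## 2. Model

We use the model of Le Mens et al. (2019). In each period, a learner samples one of $K\ge2$ alternatives. Alternative $m$ has a fixed popularity $\pi_m$, and $\hat Q_{m,t}$ is its quality estimate at the start of period $t$. Initial estimates are arbitrary.

*Payoffs of the alternatives.* The payoffs $Q_{m,t}$ are independent of one another and of the past. Those of Alternative $m$ have a common distribution, with mean $\mu_m$ and finite variance $\sigma^2$.

*Quality estimates.* If Alternative $m$ is sampled in period $t$, then

$$\hat Q_{m,t+1}=(1-b_t)\hat Q_{m,t}+b_tQ_{m,t}, \tag{1}$$

and the other estimates stay as they are. The weights $b_t\in(0,1)$ form a given sequence.

*Sampling rule.* When the estimates are $q=(q_1,\dots,q_K)$, Alternative $m$ is sampled with probability

$$p_m(q)=\frac{\alpha(q_m,\pi_m)}{\sum_l\alpha(q_l,\pi_l)}. \tag{2}$$

The attractiveness $\alpha$ is positive, continuous, and non-decreasing in each argument.¹

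### 2.1. Theoretical predictions

**Theorem 1** Fix $k$ and the popularities of the other alternatives. Suppose that $\sum_t b_t=\infty$. Suppose also that, for each value of $\pi_k$ considered, the vector of estimates converges in distribution to a limit $(\hat Q_1,\dots,\hat Q_K)$ with $E|\hat Q_k|<\infty$.

(i) If $\dfrac{\partial^2\log\alpha(x,\pi)}{\partial\pi\,\partial x}\le0$ everywhere, then $E[\hat Q_k]$ is non-decreasing in $\pi_k$.

(ii) If $\dfrac{\partial^2(1/\alpha(x,\pi))}{\partial\pi\,\partial x}\le0$ everywhere, then $E[\hat Q_k]$ is non-increasing in $\pi_k$.

**Proof** See Section 2.2.

Informally, suppose the rivals of Alternative $k$ had a constant total attractiveness $C$. An estimate $x$ would then be held for $1+C/\alpha(x,\pi_k)$ periods on average, and would count in the long run in proportion to this waiting time. Greater popularity removes a fraction of each wait. The mean rises if low estimates lose the larger fraction, and falls if high estimates do. Step 1 below shows that the rivals do act like a constant, and Step 2 computes the fraction.

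### 2.2. Proof of Theorem 1

Let $b=\limsup_t b_t$. When $b>0$, define

$$X_m=b\sum_{j\ge0}(1-b)^jQ_{m,j+1},\qquad \alpha_m=\alpha(X_m,\pi_m).$$

The $X_m$ are independent and do not depend on popularity. The distribution of $X_m$ is unchanged by an update with weight $b$ and a fresh payoff. The two steps use only the following regularity property.

**(R)** The limit distribution is the only stationary distribution of the model with constant weight $b$, and every $E[1/\alpha_m]$ is finite.

Property (R) is what positive recurrence would supply. The next lemma shows that it need not be assumed.

**Lemma 1** Under the assumptions of Theorem 1, if $b>0$ then (R) holds, and if $b=0$ then $\hat Q_k=\mu_k$ almost surely.

**Proof** See Appendix S1.

If $b=0$, the mean does not depend on popularity and the theorem holds. So assume (R).

*Step 1: The long-run distribution.* Put

$$W=\frac{\alpha_1+\dots+\alpha_K}{\alpha_1\cdots\alpha_K}.$$

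The product $Wp_m(X)=\prod_{l\ne m}1/\alpha_l$ does not involve $X_m$. Hence, if $X^{(m)}$ denotes $X$ after one update of coordinate $m$, then for every bounded measurable $f$,

$$\sum_mE\big[Wp_m(X)f(X^{(m)})\big]=\sum_mE\big[Wp_m(X)f(X)\big]=E[Wf(X)].$$

This says that the distribution of $X$, reweighted by $W/E[W]$, is stationary. By (R), it is the limit distribution. Averaging $W=\sum_m\prod_{l\ne m}1/\alpha_l$ over all coordinates but the $k$th gives a constant multiple of $w(X_k)$, where

$$w(x)=1+\frac{C}{\alpha(x,\pi_k)},\qquad C=\sum_{m\ne k}\frac1{E[1/\alpha_m]}. \tag{3}$$

Thus $\hat Q_k$ is distributed as $X_k$ reweighted in proportion to $w$, and $C$ does not depend on $\pi_k$.

*Step 2: An increase in popularity.* Raise $\pi_k$ from $\pi$ to $\pi'$, and write $A=\alpha(x,\pi)$ and $B=\alpha(x,\pi')\ge A$. The weight $w(x)$ falls by the fraction

$$d(x)=\Big(1-\frac AB\Big)\cdot\frac{C}{A+C}=\Big(\frac1A-\frac1B\Big)\cdot\frac{CA}{A+C}. \tag{4}$$

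All four factors are non-negative, and $d<1$.

- Under (i), $A/B$ is non-decreasing in $x$. Both factors of the first product are then non-increasing, and so is $d$.
- Under (ii), $1/A-1/B$ is non-decreasing in $x$. Both factors of the second product are then non-decreasing, and so is $d$.²

Let $Y$ be the limiting estimate at popularity $\pi$, and let $y=E[Y]$. The distribution at $\pi'$ is that of $Y$ reweighted in proportion to $1-d$. The mean therefore changes by

$$\frac{E[(Y-y)(1-d(Y))]}{E[1-d(Y)]}=-\frac{E[(Y-y)(d(Y)-d(y))]}{E[1-d(Y)]}.$$

The product $(Y-y)(d(Y)-d(y))$ is never positive under (i) and never negative under (ii). ∎

## 3. Application to the size of the bias

Under the assumptions of Theorem 1 with $b>0$, Eq. 3 also gives the bias itself:

$$E[\hat Q_k]=\mu_k+\frac{C\operatorname{Cov}(X_k,1/\alpha_k)}{1+C\,E[1/\alpha_k]}. \tag{5}$$

The covariance is at most zero, which is the hot stove effect.

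Suppose further that payoffs are normal and $\alpha(x,\pi)=e^{sx+\pi}$ with $s>0$. Then $X_m$ is normal with variance $v=b\sigma^2/(2-b)$. It follows that $E[1/\alpha_m]=e^{-s\mu_m-\pi_m+s^2v/2}$ and $\operatorname{Cov}(X_k,1/\alpha_k)=-sv\,E[1/\alpha_k]$, so

$$E[\hat Q_k]=\mu_k-\frac{sb\sigma^2}{2-b}\left(1-\frac{e^{s\mu_k+\pi_k}}{\sum_me^{s\mu_m+\pi_m}}\right).$$

For $K=2$, this is the formula in Lemma 1 of Le Mens et al. (2019).

## 4. Implications for the regularity conditions

Le Mens et al. (2019, Note 6) describe rapidly vanishing weights as problematic. The following example shows that the theorem can fail when the weights are summable, even though the estimates converge.

Take two alternatives whose payoffs are $\pm1$ with equal probability. Let $\alpha(x,\pi)=e^{x+\pi}$, which satisfies (i), and let $\pi_2=0$. The initial estimate is $\pm1$ with equal probability for Alternative 1, and $0$ for Alternative 2. Set $b_1=1/2$ and $b_t=2^{-t}/50$ for $t\ge2$. Then

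$$E[\hat Q_{1,2}]=-\tfrac14\big(p_1(1,0)-p_1(-1,0)\big).$$

This is below $-0.11$ at $\pi_1=0$, and it tends to $0$ as $\pi_1\to-\infty$. All later updates together move an estimate by at most $0.02$. The estimates therefore converge, and $E[\hat Q_1]$ is lower at $\pi_1=0$ than at very negative $\pi_1$, contrary to the conclusion of (i).

No restriction is needed on the shape of the payoff distributions. This matters for Bernoulli payoffs with a constant weight $b<1$. There the chain stays in a countable set determined by its starting point, and different starting points can give disjoint sets. The irreducibility required by the usual recurrence theory fails, but Lemma 1 applies unchanged.

## 5. Discussion and conclusion

We have shown that, when the limit exists with finite mean and the weights have an infinite sum, both parts of the theorem follow from Eq. 4. That equation also explains why the two hypotheses look so different. Each controls one way of factoring the same quantity, the share of waiting time that popularity removes. The other alternatives enter only through the number $C$.

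Like the original statement, our theorem concerns the limit of the estimates. We do not prove that this limit exists, and we make no claim about evaluations after a fixed number of periods.

## Notes

1. The real line may be replaced by any interval that contains the payoffs, the initial estimates, and the limits.
2. These two monotonicity statements follow from the cross-derivative conditions by the mean value theorem. Differentiability is used nowhere else, so they could serve as the hypotheses instead.

## Supporting Information

### Appendix S1. Proof of Lemma 1

This appendix serves only to dispense with (R) as an assumption. Write $\hat Q_t$ for the vector of estimates in period $t$, and $P_\beta$ for the transition kernel with constant weight $\beta\in[0,1]$.

**Vanishing weights.** Suppose $b=0$ and $P(\hat Q_k\ne\mu_k)>0$. Put $Z_t=p_k(\hat Q_t)(\hat Q_{k,t}-\mu_k)^2$. Then $E[\min(Z_t,1)]$ tends to a positive limit, say $3\delta$. Choose an event $G=\{|\hat Q_{k,1}|\le M\}$ of probability at least $1-\delta$, and let $V_t=E[(\hat Q_{k,t}-\mu_k)^2\,1_G]$, which is finite. Eq. 1 and the bound $(1-b_t)^2\le1-b_t$ give

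$$V_{t+1}-V_t\le b_t\big(b_t\sigma^2-E[Z_t1_G]\big)\le-\delta b_t$$

for all large $t$. Since $\sum_tb_t=\infty$, this contradicts $V_t\ge0$.

**Stationarity.** Now suppose $b>0$. For bounded continuous $f$, the function $(\beta,q)\mapsto P_\beta f(q)$ is bounded and continuous. Take limits in $E[f(\hat Q_{t+1})]=E[P_{b_t}f(\hat Q_t)]$ along a subsequence on which $b_t\to b$. This shows that the limit distribution is stationary for $P_b$.

**Uniqueness.** From here on, $\alpha_m$ denotes the function $q\mapsto\alpha(q_m,\pi_m)$, and $S=\sum_m\alpha_m$. Let $U_m$ be the kernel that updates coordinate $m$ with weight $b$. For a measure $\rho$, we write $\rho f$ for its reweighting by a function $f$, and $\rho U$ for its image under a kernel $U$. When $\rho S$ is finite, define the net flows

$$F_m(\rho)=\rho\alpha_mU_m-\rho\alpha_m.$$

The measure $\rho S$ is stationary exactly when $\sum_mF_m(\rho)=0$.

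Let $\nu$ be any stationary distribution, and put $\rho=\nu/S$. We show that each flow vanishes separately. Fix any $k$, set $a=\alpha_k/(1+\alpha_k)$, and define

$$T=\sum_{n\ge0}(aU_k)^n(1-a),\qquad\tau=\rho T.$$

The kernel $T$ keeps updating coordinate $k$, continuing each time with probability $a$, so its mass is at most one. It neither reads nor changes the other coordinates. Hence it commutes with $\alpha_m$ and $U_m$ for $m\ne k$.

*(a) The measure $\tau S$ is finite.* For $m\ne k$, the measure $\tau\alpha_m=\rho\alpha_mT$ is finite. The flows $F_m(\rho)$ with $m\ne k$ have zero $k$th marginal, so $F_k(\rho)$ does too. Thus $\gamma=\rho(1+\alpha_k)$ has the same $k$th marginal as $\rho+\gamma aU_k$. By induction on $N$, the $k$th marginal of $\sum_{n\le N}\rho(aU_k)^n$ is at most that of $\gamma$. Therefore $\tau\alpha_k=\sum_n\rho(aU_k)^na$ has mass at most that of $\gamma a=\rho\alpha_k$, which is finite.

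*(b) The measure $\tau S$ is stationary.* Splitting off the last factor $aU_k$ in the series, and then the first, gives

$$\tau+\tau\alpha_k=\rho+\tau\alpha_kU_k,\qquad \tau+\rho\alpha_kT=\rho+\rho\alpha_kU_kT.$$

Here $\rho$ is $\sigma$-finite and every term containing $\alpha_k$ is finite, so we may subtract:

$$F_k(\tau)=\tau-\rho=F_k(\rho)T. \tag{6}$$

For $m\ne k$, commutation gives $F_m(\tau)=F_m(\rho)T$. Summing over all $m$ yields $\sum_mF_m(\tau)=0$.

*(c) The measures $\tau$ and $\rho$ coincide.* Let $\psi\in[-1,1]$ be the density of $\tau-\rho$ with respect to $\tau+\rho$, and let $\lambda=(\tau+\rho)S$. Both $\lambda$ and $\lambda\psi$ are stationary, so expanding the square gives

$$\iint\big(\psi(q')-\psi(q)\big)^2P_b(q,dq')\,\lambda(dq)=2\int\psi^2d\lambda-2\int\psi^2d\lambda=0.$$

In particular, an update of coordinate $k$ from $\tau\alpha_k$-almost any point leaves $\psi$ unchanged almost surely. By Eq. 6,

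$$\int\psi^2\,d(\tau+\rho)=\int\psi\,dF_k(\tau)=0.$$

Hence $\tau=\rho$, and Eq. 6 gives $F_k(\rho)=0$.

*(d) These equations determine $\nu$.* Let $g_k$ be the distribution of $X_k$. The finite measure $\rho\alpha_k$ is invariant under $U_k^n$ for every $n$. Letting $n\to\infty$ shows that it is the product of $g_k$ and a measure on the other coordinates.

Consequently, the measure $\rho\prod_m\alpha_m$ of a box with compact sides is finite, and equals $g_k(k\text{th side})$ times a factor that does not depend on that side. This holds for every $k$. Changing one side at a time shows that $\rho\prod_m\alpha_m$ is a constant multiple of $g_1\otimes\dots\otimes g_K$.

Thus $\nu=\rho S$ is proportional to the distribution of $X$ reweighted by $W$, and so it is unique. Since $\nu$ has mass one, $E[W]=\sum_m\prod_{l\ne m}E[1/\alpha(X_l,\pi_l)]$ is finite. Because $K\ge2$, each of these expectations is finite. This proves (R). ∎
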